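\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the basis theorem for\\
dynamic panel logit models with fixed effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C13, C23, C25.\medskip

\noindent Keywords: dynamic panel logit, fixed effects, moment functions,
transition probabilities.

\begin{center}
\textbf{Abstract}
\end{center}

Honor\'e and Weidner (2020) conjectured that $2^T-2T$ of their moment
functions form a basis for all valid moment functions of the fixed effects
logit AR(1) model. This statement is the main result of Kruiniger (2020). We
give a short, self-contained proof that covers every initial condition, every
value of the covariates and all parameter values with nonzero state
dependence. The conditional means of these moment functions are multiples of
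the probabilities of passing from one state in period $s$ to the other state
in period $T$. Two limits show that these probabilities, suitably scaled, are
linearly independent functions of the fixed effect. That single fact yields
both independence and spanning, without determinants, partial fractions or
genericity assumptions. A separate short argument counts the moment functions
of the AR(2) model, with and without covariates, for every $T\geq2$.

\section{The basis conjecture for the panel logit AR(1) model}

Fix $T\geq2$, the initial condition $y_0\in\{0,1\}$, the covariates
$x_1,\dots,x_T$ and the parameters $\beta$ and $\gamma$. Let $\alpha$ be the
fixed effect, and put $u=e^{\alpha}$ and $c_t=\exp(x_t'\beta+\gamma y_{t-1})$.
The outcomes $Y_1,\dots,Y_T\in\{0,1\}$ form a Markov chain. Given the past,
$Y_t$ equals $1$ or $0$ with probabilities
\begin{equation}\label{model}
p_t=\frac{c_tu}{1+c_tu},\qquad q_t=\frac{1}{1+c_tu},
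\qquad\text{so that}\quad p_t=c_tuq_t .
\end{equation}
We write $E_t$ for the expectation given $Y_1,\dots,Y_t$, at a given $u$. A
function $m:\{0,1\}^T\to\mathbb{R}$, which may not depend on $u$, is a
\emph{valid moment function} if $E_0[m(Y)]=0$ for all $u>0$.

For $1\leq t<s<r\leq T$, the moment functions of Honor\'e and Weidner (2020),
henceforth H\&W, take the following values:
\[
\begin{array}{c|cccccccc}
y_ty_sy_r & 000 & 001 & 010 & 011 & 100 & 101 & 110 & 111\\ \hline
m^{(a)(t,s,r)} & 0 & 0 & c_t/c_s & c_t/c_r & -1 & -1 & c_r/c_s-1 & 0\\
m^{(b)(t,s,r)} & 0 & c_s/c_r-1 & -1 & -1 & c_r/c_t & c_s/c_t & 0 & 0
\end{array}
\]
Their conjecture, in the form given by Kruiniger (2020), is the following.

\begin{theorem}\label{main}
Let $\gamma\neq0$, and let $y_0$, $x$ and $\beta$ be arbitrary. The space of
valid moment functions has dimension $2^T-2T$, and the functions
\begin{equation}\label{basis}
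1\{(y_1,\dots,y_{t-1})=v\}\,m^{(a/b)(t,s,T)},\qquad
1\leq t<s<T,\quad v\in\{0,1\}^{t-1},
\end{equation}
form a basis of it. Thus every valid moment function can be written as
\begin{equation}\label{expansion}
\sum_{1\leq t<s<T}\left[w^{(a)}_{t,s}\,m^{(a)(t,s,T)}
+w^{(b)}_{t,s}\,m^{(b)(t,s,T)}\right]
\end{equation}
with unique weights $w^{(a/b)}_{t,s}=w^{(a/b)}_{t,s}(y_1,\dots,y_{t-1})$.
\end{theorem}

The list (\ref{basis}) has $\sum_{s=1}^{T-1}(2^s-2)=2^T-2T$ members. It is
therefore enough to show (i) that the dimension is at most $2^T-2T$, and (ii)
that the listed functions are valid and linearly independent.\medskip

\textbf{Proof:} For $0\leq s<T$ define the functions of $u$
\[
F_s=\Pr(Y_T=0\mid Y_s=1),\qquad G_s=u^{-1}\Pr(Y_T=1\mid Y_s=0),
\]
where for $s=0$ the chain is started in the indicated state. Lemma
\ref{indep} in the appendix shows that these functions and the constant $1$
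are linearly independent.

We first express $F_s$ and $G_s$ as expectations. For $1\leq s<T$ let
\[
\phi_s=y_s\left[y_T+(1-y_T)\frac{c_T}{c_s}\right],\qquad
\psi_s=(1-y_s)\left[1-y_T+y_T\frac{c_s}{c_T}\right].
\]
By (\ref{model}),
\[
E_{T-1}[\phi_s]=\frac{Y_s}{p_s}\,p_T,\qquad
E_{T-1}[\psi_s]=\frac{1-Y_s}{q_s}\,q_T .
\]
Under $E_{s-1}$, weighting by $Y_s/p_s$ is the same as conditioning on
$Y_s=1$, and weighting by $(1-Y_s)/q_s$ is the same as conditioning on
$Y_s=0$. Also, $c_T$ is a function of $Y_{T-1}$, with $p_T/c_T=uq_T$ and
$q_Tc_T=p_T/u$. The Markov property therefore gives
\begin{equation}\label{means}
\begin{aligned}
E_{s-1}[\phi_s]&=1-F_s, &\qquad E_{s-1}[\phi_s/c_T]&=uF_s,\\
E_{s-1}[\psi_s]&=1-uG_s, &\qquad E_{s-1}[\psi_sc_T]&=G_s .
\end{aligned}
\end{equation}
The right-hand sides are nonrandom, so (\ref{means}) also holds with $E_t$ in
place of $E_{s-1}$ for every $t<s$.\medskip

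\emph{Part (i).} The valid moment functions are the kernel of the linear map
that sends $m$ to the function $u\mapsto E_0[m]$. Its image contains $1$ and,
by (\ref{means}), $F_s$ and $G_s$ for $1\leq s<T$. It also contains
$E_0[1-Y_T]=F_0$ if $y_0=1$, and $E_0[(1-Y_T)c_T]=G_0$ if $y_0=0$. By Lemma
\ref{indep} the map has rank at least $2T$, which proves (i).\medskip

\emph{Part (ii).} The table above says that
\begin{align*}
m^{(a)(t,s,T)}&=y_t(\phi_s-1)+(1-y_t)\,c_t\,\phi_s/c_T,\\
m^{(b)(t,s,T)}&=(1-y_t)(\psi_s-1)+y_t\,\psi_sc_T/c_t .
\end{align*}
With $\xi_t=Y_t-(1-Y_t)c_tu$, equation (\ref{means}) then yields
\begin{equation}\label{key}
E_t\big[m^{(a)(t,s,T)}\big]=-\xi_tF_s,\qquad
E_t\big[m^{(b)(t,s,T)}\big]=\xi_tG_s/c_t .
\end{equation}
Since $E_{t-1}[\xi_t]=p_t-q_tc_tu=0$, each function in (\ref{basis}) has mean
zero under $E_{t-1}$. In particular, it is valid.

Now suppose that the sum (\ref{expansion}) vanishes identically although some
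weight does not. Take the smallest $t$ that has a nonzero weight, and a
history $v\in\{0,1\}^{t-1}$ at which such a weight is nonzero. Apply $E_t$ to
the sum. As just shown, this removes all terms whose first index exceeds $t$.
At $(Y_1,\dots,Y_t)=(v,1)$ we have $\xi_t=1$, so (\ref{key}) leaves
\[
\sum_{s=t+1}^{T-1}\left[-w^{(a)}_{t,s}(v)\,F_s
+\frac{w^{(b)}_{t,s}(v)}{c_t}\,G_s\right]=0\qquad\text{for all }u>0 .
\]
The coefficients do not depend on $u$ and are not all zero, which contradicts
Lemma \ref{indep}. \hfill Q.E.D.\bigskip

Remark 1: Part (ii), applied to the first $r$ periods, shows that
$w(y_1,\dots,y_{t-1})\,m^{(a/b)(t,s,r)}$ is valid for every function $w$ and
all $t<s<r\leq T$. So each of these functions has a unique expansion
(\ref{expansion}). The theorem includes the model without covariates. For
$T=2$ it says that only the zero function is valid.\medskip

Remark 2: The theorem does not require infinite values of $\alpha$. Over the
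common denominator
$(1+c_1u)\prod_{t=2}^T(1+e^{x_t'\beta}u)(1+e^{x_t'\beta+\gamma}u)$, the
numerator of $E_0[m]$ has degree at most $2T-1$. Hence $m$ is valid as soon as
its mean vanishes at $2T$ distinct real values of $\alpha$. The matrix of
outcome probabilities studied by Kruiniger (2020) thus has rank $2T$ for every
choice of distinct values of $\alpha$.\medskip

Remark 3: Kruiniger (2020) takes validity from H\&W (Proposition 1). He
obtains (i) by an induction on determinants of partitioned matrices, written
out for $\beta=0$ and almost all values of the other arguments. For
independence he argues separately, from the exponentials that occur in each
moment function. The count $2^T-2T$ was also obtained by Dobronyi, Gu, Kim and
Russell (2021), who work with the coefficients of the likelihood as a
polynomial in $u$ over a common denominator, and by Dano (2023, Theorem 1),
who uses partial fractions and assumes distinct values of the index
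$x_t'\beta+\gamma y_{t-1}$. A count alone does not show that the particular
functions (\ref{basis}) form a basis. Dano, Honor\'e and Weidner (2026) give a
short proof of validity for a family of multinomial logit moment functions by
a change of measure, and refer to the two preceding papers for the upper bound
in the binary case.\medskip

Remark 4: Several ideas used above are not new. The functions $\phi_{T-1}$ and
$\psi_{T-1}$ are the transformations of Kitazawa (2013), in the form given by
Dano (2023, Lemma 2). Part (i) follows Dano's idea of finding transition
probabilities in the image of the expectation map. The treatment of
non-adjacent periods through the Markov property goes back to H\&W. Our
contribution is to use the transitions from period $s$ all the way to period
$T$. One-step transition probabilities of different periods can coincide, as
they do when $\beta=0$, whereas the $F_s$ and $G_s$ are always independent.
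Because of (\ref{key}), the same lemma then settles both parts of the proof.

\section{Counting moment functions in the panel logit AR(2) model}

The AR(2) model is given by (\ref{model}) with
$c_t=\exp(x_t'\beta+\gamma_1y_{t-1}+\gamma_2y_{t-2})$ and a fixed initial
condition $(y_{-1},y_0)$. Kruiniger (2020) derives the two counts below for
$T\in\{3,4,5\}$ with the help of computer algebra, and outlines a strategy for
the second count for general $T$. The first count was conjectured by H\&W, and
Dano (2023) treats it for any lag order.

\begin{theorem}\label{artwo}
Let $T\geq2$. For every initial condition, the space of valid moment functions
of the AR(2) model has dimension
\begin{enumerate}
\item[(a)] $2^T-4(T-1)$, if the numbers $x_t'\beta+\gamma_1i+\gamma_2j$ with
$1\leq t\leq T$ and $i,j\in\{0,1\}$ are distinct;
\item[(b)] $2^T-(3T-2)$, if $\beta=0$ and
$\gamma_1\gamma_2(\gamma_1+\gamma_2)\neq0$.
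\end{enumerate}
\end{theorem}

Case (a) is the generic model with covariates. Some restrictions are needed,
since for example $\gamma_2=0$ gives back the AR(1) model.

Both counts follow from one formula. Let $c_t$ in (\ref{model}) be any
positive function of $y_1,\dots,y_{t-1}$, and let $D$ be the least common
multiple of the polynomials $\prod_{t=1}^T(1+c_tu)$, $y\in\{0,1\}^T$. Lemma
\ref{lcm} in the appendix shows that the valid moment functions form a space
of dimension
\begin{equation}\label{count}
2^T-1-\deg D,\qquad\text{where}\quad
\deg D=\sum_{c>0}\;\max_{y\in\{0,1\}^T}\#\{t:c_t=c\}.
\end{equation}
The use of a common denominator, which gives a lower bound on this dimension,
is familiar from Kruiniger (2020), Dobronyi et al.\ (2021) and Dano (2023).
The lemma shows that the bound given by the least common denominator is always
attained.

\appendix

\section{Appendix}

\begin{lemma}\label{indep}
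In the AR(1) model with $\gamma\neq0$, the functions
$1,F_0,G_0,\dots,F_{T-1},G_{T-1}$ of $u>0$ are linearly independent.
\end{lemma}

\textbf{Proof:} We use induction on $T$, the case $T=0$ being trivial. Write
the final period as a superscript, so that $F_T^T=G_T^T=0$. For $T\geq1$ let
$k_j=\exp(x_T'\beta+\gamma j)$ for $j=0,1$, and note that $k_0\neq k_1$.
Conditioning on $Y_{T-1}$ gives, for $0\leq s<T$,
\begin{equation}\label{rec}
F_s^T=\frac{1}{1+k_1u}+\delta F_s^{T-1},\qquad
G_s^T=\frac{k_0}{1+k_0u}+\delta G_s^{T-1},
\end{equation}
where
\[
\delta=\frac{k_1u}{1+k_1u}-\frac{k_0u}{1+k_0u}.
\]
The factor $\delta$ is nonzero for $u>0$ and tends to $0$ both as $u\to0$ and
as $u\to\infty$. Iterating (\ref{rec}) shows that all the $F$'s and $G$'s are
$O(1/(1+u))$ on $u>0$. Hence, for every $s<T$,
\begin{equation}\label{limits}
\lim_{u\to0}\,(F_s^T,G_s^T)=(1,k_0),\qquad
\lim_{u\to\infty}k_1u\,(F_s^T,G_s^T)=(1,k_1).
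\end{equation}

Suppose that $d+\sum_{s<T}(a_sF_s^T+b_sG_s^T)=0$, and put $a=\sum_sa_s$ and
$b=\sum_sb_s$. Letting $u\to\infty$ gives $d=0$. Then (\ref{limits}) gives
$a+k_0b=0=a+k_1b$, so $a=b=0$. Substituting (\ref{rec}) and dividing by
$\delta$ now leaves
\[
\sum_{s<T-1}(a_sF_s^{T-1}+b_sG_s^{T-1})=0 .
\]
By induction $a_s=b_s=0$ for $s<T-1$. Finally, $a_{T-1}=a=0$ and
$b_{T-1}=b=0$. \hfill Q.E.D.\bigskip

\noindent\textbf{Proofs for the AR(2) model} (not used in Section 1):

\begin{lemma}\label{lcm}
For a nonzero polynomial $H$ in $u$, let $L(H)$ be the space of ratios $f/H$
in which $f$ is a polynomial of degree at most $\deg H$. If each $c_t$ is a
positive function of $y_1,\dots,y_{t-1}$, then the outcome probabilities
$\prod_{t=1}^T(c_tu)^{y_t}/(1+c_tu)$ span $L(D)$. Hence $m\mapsto E_0[m]$ has
rank $1+\deg D$, and its kernel has the dimension stated in (\ref{count}).
\end{lemma}

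\textbf{Proof:} Every outcome probability lies in $L(D)$, so it suffices to
show that their span has dimension at least $1+\deg D$. We use induction on
$T$, the case $T=0$ being trivial. Let $D_j$ be the analogue of $D$ for
periods $2,\dots,T$ given $y_1=j$, and let $H=\gcd(D_0,D_1)$. Then
$D=(1+c_1u)D_0D_1/H$ up to a constant factor, and by induction the span is
\[
\frac{L(D_0)+uL(D_1)}{1+c_1u}.
\]
A function in $L(D_0)\cap uL(D_1)$ is bounded at infinity and its reduced
denominator divides both $D_0$ and $D_1$, so it lies in $L(H)$. It also
vanishes at $u=0$, because $D_1(0)\neq0$. The intersection is thus a proper
subspace of $L(H)$ and has dimension at most $\deg H$. So the span has
dimension at least $(1+\deg D_0)+(1+\deg D_1)-\deg H=1+\deg D$.
\hfill Q.E.D.\bigskip

\emph{Proof of Theorem \ref{artwo}:} We evaluate $\deg D$ in (\ref{count}).

(a) There is one possible value of $c_1$, there are two of $c_2$, and there
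are four of each later $c_t$. All are distinct, so
$\deg D=3+4(T-2)=4(T-1)-1$.

(b) The states $y_{t-2}y_{t-1}=00,01,10,11$ give
$c_t=1,e^{\gamma_1},e^{\gamma_2},e^{\gamma_1+\gamma_2}$, and only the middle
two values can coincide. Exchanging the labels $0$ and $1$ does not affect the
count, so take $y_0=0$. Over $t=1,\dots,T$, the largest numbers of visits to
$00$ and to $11$ are $T-y_{-1}$ and $T-2$, attained by the two constant paths.
Neither $01$ nor $10$ can occur twice in succession. On the path
$y=(1,0,1,0,\dots)$ each of them occurs as early as possible and then in every
second period, so this path maximizes both numbers of visits at once. Their
total is $T-1+y_{-1}$. Whether or not $\gamma_1=\gamma_2$, it follows that
\[
\deg D=(T-y_{-1})+(T-2)+(T-1+y_{-1})=(3T-2)-1 .
\]
\hfill Q.E.D.

\section*{References}

\begin{description}
\item Dano, K. (2023). Transition probabilities and moment restrictions in
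dynamic fixed effects logit models. arXiv:2303.00083, version of December
2023.

\item Dano, K., B. E. Honor\'e and M. Weidner (2026). Dynamic panel
multinomial logit models. arXiv:2610.17104.

\item Dobronyi, C., J. Gu, K. Kim and T. M. Russell (2021). Identification of
dynamic panel logit models with fixed effects. arXiv:2104.04590, revised April
2026.

\item Honor\'e, B. E. and M. Weidner (2020). Moment conditions for dynamic
panel logit models with fixed effects. arXiv:2005.05942 (numbering as in the
version of December 2021). Published in \emph{Review of Economic Studies} 92
(2025), 3112--3137.

\item Kitazawa, Y. (2013). Exploration of dynamic fixed effects logit models
from a traditional angle. Discussion paper, Kyushu Sangyo University.

\item Kruiniger, H. (2020). Further results on the estimation of dynamic panel
logit models with fixed effects. arXiv:2010.03382, version of January 2023.
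\end{description}

\end{document}
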